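\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\qed}{\hfill$\square$\smallskip}

\begin{document}
\title{Optimal Polytope Representations for Non-Binary Linear Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascade of local constraints gives an exact linear program for maximum-likelihood decoding of any linear code of length $n$ over $\FF_q$. It has at most $2nq^{\kappa}$ inequalities, where $\kappa$ is the treewidth of the code. We prove that this exponent is optimal for every code: each exact linear program, with arbitrary auxiliary variables, has at least $c_nq^{\kappa}$ inequalities. The constant $c_n>0$ depends only on $n$. It is very small, so the bound is informative for large fields. For long codes we deduce that exact programs of size polynomial in $n$ and $q$ exist if and only if the treewidth is bounded. This holds for every family with $q\ge n^{\epsilon}$, and for every family with $q\ge3$ that is closed under shortening and puncturing.
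\end{abstract}

\section{Introduction}

Linear-programming (LP) decoding was introduced for binary codes in~\cite{FWK} and carried over to non-binary codes in~\cite{FSBG}. Skachek, Flanagan, Byrne and Greferath~\cite{SFBG} then looked for smaller descriptions of the decoding polytope. Their cascaded polytope describes one $q$-ary parity check exactly, with $O(q^2)$ constraints per symbol. Intersecting these polytopes gives a relaxed decoder of size polynomial in $n$ and $q$. This raises the question of how small an \emph{exact} description of a whole code can be.

Any code can be cascaded along a tree, at a cost governed by its treewidth~\cite{Forney,Kashyap}. A linear program need not follow a tree, however, and for binary codes it can do much better. The cut-set codes of planar graphs have unbounded treewidth and exact descriptions of polynomial size~\cite{Barahona}.

We show that over large fields no code allows such a saving. For every linear code of length $n$ over $\FF_q$, the smallest exact description has size $q^{\kappa}$, up to factors depending only on $n$ (Theorems~\ref{th:upper} and~\ref{th:main}). For a maximum distance separable (MDS) code of dimension $k$, the exponent is $\min\{k,n-k+1\}$. The factor $q^2$ in~\cite{SFBG} is the case of a single check. In Section~\ref{sec:long} we characterize polynomial size for families of long codes, assuming either that $q\ge n^\epsilon$, or that $q\geq3$ and the family is closed under shortening and puncturing.

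The closest earlier results known to us concern other polytopes. Aboulker et al.~\cite{AFHMS} proved a bound exponential in treewidth for correlation polytopes of graphs in a proper minor-closed class. Faenza, Mu\~noz and Pokutta~\cite{FMP} showed that some $0/1$ sets of given treewidth nearly attain the treewidth bound. Pelleriti and Pokutta~\cite{PP} obtained exponential bounds, also for semidefinite programs, from bounded independence, which for codes means large dual distance. These results do not determine the exponent for a given code. The difficulty here is that a cost function sees only single symbols, whereas treewidth measures hidden state spaces.

Our proof tests a nonnegative factorization~\cite{Yannakakis} against a signed density, as in~\cite{CLRS,KMR}. Inner products are used for this purpose in~\cite{KMR}, and parity contradictions in~\cite{GJW}. The signed density is a truncated expansion of the kind used in pseudo-calibration~\cite{BR}. The new step shows that a dense, regular term of the factorization carries substantial information only about a part of the code that has a narrow cascade.

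\section{Linear-programming Decoding}

Let $\cC$ be a nonzero linear code of length $n$ and dimension $k$ over the field $\FF_q$ of characteristic $p$. Put $\cI=\{1,\dots,n\}$. A word $x$ is represented by the vector $\Xi(x)=(f_i^{(\alpha)})\in\mathbb{R}^{qn}$, where $f_i^{(\alpha)}$ is $1$ if $x_i=\alpha$ and $0$ otherwise. (The redundant entries with $\alpha=0$ are omitted in~\cite{SFBG}.) The \emph{codeword polytope} is
\[
\cP(\cC)=\operatorname{conv}\{\Xi(x):x\in\cC\}.
\]
An LP decoder minimizes a linear cost, computed from the channel output, over a fixed polytope $\cK\supseteq\cP(\cC)$. Its optimum equals the maximum-likelihood cost for all cost vectors if and only if $\cK=\cP(\cC)$. In that case we call it \emph{exact}.

A \emph{description} of $\cK$ is a system of linear equations and inequalities, in $f$ and any auxiliary variables, whose solution set projects onto $\cK$. Its \emph{size} is the number of inequalities. The least size is denoted by $\xc(\cK)$. It does not increase on passing to a face or an affine image.

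For $S\subseteq\cI$, let $\cC_S$ be the subcode supported in $S$, and put $d(S)=\dim\cC_S$. Since $\cC_S+\cC_T\subseteq\cC_{S\cup T}$ and $\cC_S\cap\cC_T=\cC_{S\cap T}$,
\begin{equation}
d(S)+d(T)\le d(S\cup T)+d(S\cap T).\label{eq:super}
\end{equation}
For disjoint $A,B\subseteq\cI$, with $O=\cI\setminus(A\cup B)$, define
\begin{align*}
\gamma(A,B)&=k-d(A)-d(B)-d(O),\\
\sigma(A)&=k-d(A)-d(A^c).
\end{align*}
Note that $\gamma$ is symmetric in the three parts $A,B,O$.

Consider a rooted binary tree with leaf set $\cI$. If the children of a node have leaf sets $A$ and $B$, the \emph{width} of that node is $\gamma(A,B)$. The \emph{treewidth} $\kappa(\cC)$ is the least positive integer $\kappa$ for which some such tree has all widths at most $\kappa$. This agrees with the definition in~\cite{Kashyap,KT}.

\section{Cascaded Polytope on a Tree}

The upper bound follows from the tree realizations of~\cite{Forney}. We include it for comparison.

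\begin{theorem}\label{th:upper}
$\xc(\cP(\cC))\le 2n\,q^{\kappa(\cC)}$.
\end{theorem}

\emph{Proof:} Take an optimal tree. To an internal node attach the space $\cC/(\cC_A\oplus\cC_B\oplus\cC_O)$. To leaf $i$ attach $\cC/\cC_{\cI\setminus\{i\}}$, which records the symbol $x_i$. To the edge above a node with leaf set $A$ attach the state space $\cC/(\cC_A\oplus\cC_{A^c})$, a quotient of the spaces at both its ends. The variables form a probability distribution at each node, and adjacent distributions must induce the same distribution of states. The leaf distributions form $f$. There are at most $(2n-1)q^{\kappa(\cC)}$ inequalities, and every codeword is feasible.

Feasible distributions glue along the tree to a distribution on tuples with matching states. It remains to see that the leaf symbols of such a tuple form a codeword. We claim that any codeword in the chosen state above $A$ can be changed by an element of $\cC_A$ so as to have the chosen symbols on $A$. Indeed, one such change puts it in the chosen class at the node itself. At a leaf this suffices. Otherwise apply the claim to the two children in turn; a change within one child preserves the state of the other. Starting from the chosen class at the root finishes the proof. \qed

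\section{Lower Bound for All LP Descriptions}

\begin{theorem}\label{th:main}
There are constants $c_1\ge c_2\ge\dots>0$ with the following property. Let $\cC$ be a nonzero linear code of length $n$ over any finite field $\FF_q$. Let $\cK\supseteq\cP(\cC)$ be a polytope all of whose points are within $\ell_1$-distance $1/32$ of $\cP(\cC)$. Then
\[
\xc(\cK)\ge c_n\,q^{\kappa(\cC)}.
\]
\end{theorem}

We state four propositions, derive the theorem, and then prove the propositions. Write $w=\kappa(\cC)$ and note that $w\le n$. In the propositions we assume $w\ge2$.

The first supplies an obstruction to small treewidth. It is a form of the duality theorem of~\cite{AMNT}.

\begin{proposition}\label{pr:small}
There is a family $\cT$ of subsets of $\cI$ such that:
\begin{enumerate}
\item[(a)] $\cT$ contains all singletons and is closed under subsets;
\item[(b)] if $A,B\in\cT$ are disjoint and $\gamma(A,B)<w$, then $A\cup B\in\cT$;
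\item[(c)] every member of $\cT$ has at most $n-2$ elements.
\end{enumerate}
\end{proposition}

The second supplies a valid inequality for one parity check over an auxiliary group $G=\FF_p^{\ell}$. Let $\omega=\exp(2\pi\sqrt{-1}/p)$, and expand functions on $G$ as $F(g)=\sum_\alpha\hat F(\alpha)\omega^{\langle\alpha,g\rangle}$. Expectations are uniform unless indicated otherwise. Put
\[
D=(32n)^2,\quad \tau=\frac{1}{32n2^n},\quad \varepsilon=\frac{\tau}{2^{n+1}(2D)^{n^2}}.
\]

\begin{proposition}\label{pr:lists}
There is an integer $\ell$, depending only on $n$, with the following property. For every prime $p$ there are a set $J\subseteq\FF_p$ with $0\in J$ and $|J|\le2D$, and functions $\varphi_i:G\to[0,1]$ and $\nu_i:G\to[0,\infty)$ with $\EE\nu_i=1$ $(i\in\cI)$, such that:
\begin{enumerate}
\item[(a)] $\hat\varphi_i$ and $\hat\nu_i$ vanish outside $J^\ell$, and $|\hat\nu_i(\alpha)|\le\varepsilon$ for $\alpha\ne0$;
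\item[(b)] $\sum_i\varphi_i(u_i)\ge7/32$ whenever $\sum_iu_i=0$;
\item[(c)] $\sum_i\EE[\varphi_i\nu_i]\le2/32$.
\end{enumerate}
\end{proposition}

Let $U=G^n$ be the space of $\ell\times n$ matrices over $\FF_p$. The columns of $a\in U$ are written $a_i$, and $\supp a=\{i:a_i\ne0\}$. Let $\cB\subseteq U$ consist of the matrices with entries in $J$. Thus $|\cB|\le N:=(2D)^{\ell n}$.

Let $\cH=(\cC^\perp)^\ell$ be the space of $\ell\times n$ matrices whose rows are parity checks of $\cC$. For $a\in U$ define the $\FF_q$-bilinear form
\[
B_a(h,x)=\sum_{j=1}^{\ell}\sum_{i\in\cI}a_{ji}h_{ji}x_i\qquad(h\in\cH,\ x\in\cC),
\]
and let $\rho(a)$ be its rank. Call an $\FF_p$-subspace $\Lambda\subseteq U$ \emph{thin} if $\rho(a)<w$ for all $a\in\Lambda$.

\begin{proposition}\label{pr:core}
\begin{enumerate}
\item[(a)] Suppose $\sigma(S)>0$ for all $S\ne\emptyset,\cI$. Then $\rho(a)=0$ if and only if all columns of $a$ are equal.
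\item[(b)] Let $\Lambda$ be thin. There is $S^*\in\cT$ such that, for all $S\in\cT$ and $i\in S\setminus S^*$, the space
\[
W_{S,i}=\{a_i: a\in\Lambda,\ \supp a\subseteq S\}
\]
has dimension at most $n^2$.
\end{enumerate}
\end{proposition}

Let $\Tr:\FF_q\to\FF_p$ be the trace. Define $u(h,x)\in U$ by $u_{ji}=\Tr(h_{ji}x_i)$. Its columns sum to zero. Put
\[
\chi_a(h,x)=\omega^{\langle a,u(h,x)\rangle}=\omega^{\Tr B_a(h,x)}.
\]

A \emph{piece} is a nonzero function $F_1(h)F_2(x)$ on $\cH\times\cC$ with $F_1,F_2\ge0$. Its \emph{mass} is $m=\EE[F_1F_2]$, and its \emph{peak} is $\Delta=\max(F_1F_2)/m$. After normalization it is a product distribution $\pi$, and we write $\beta_a=\EE_\pi\chi_a$. The piece is \emph{$\delta$-regular} if
\begin{equation}
\big|\EE_\pi\big[(\chi_a-\beta_a)\mathbf{1}_{X\times Y}\big]\big|\le\delta\label{eq:reg}
\end{equation}
for all $a\in\cB$, $X\subseteq\cH$ and $Y\subseteq\cC$. Call $a\in\cB$ \emph{heavy} for the piece if $|\beta_a|\ge\eta:=\tau/(2^{n+1}N)$.

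\begin{proposition}\label{pr:thin}
There are $\delta,c>0$, depending only on $n$, such that the heavy elements of any $\delta$-regular piece with $\Delta<cq^w$ span a thin subspace.
\end{proposition}

\subsection*{Proof of Theorem~\ref{th:main}}

Let $\cK$ have a description of size $s$. Some coordinate of $\cC$ takes all $q$ values, so $s\ge\dim\cK\ge q-1$. This settles the case $w=1$. By decreasing $c_n$, it also lets us assume that $q$ exceeds any given function of $n$.

Suppose $w\ge2$ and $\sigma(S)=0$ for some $S\ne\emptyset,\cI$. Then $\cC=\cC_S\oplus\cC_{S^c}$. Trees for the two summands can be joined under a root of width zero, so one summand has treewidth at least $w$. Project $\cK$ onto its coordinates and use induction on $n$. We may therefore assume the hypothesis of Proposition~\ref{pr:core}(a).

\emph{1) Factorization.} Put
\[
\Phi(u)=\sum_i\varphi_i(u_i)-\frac{6}{32},\qquad M(h,x)=\Phi(u(h,x)).
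\]
For fixed $h$, the column $u_i$ depends only on $x_i$. Hence $M(h,x)$ is an affine function of $\Xi(x)$ whose linear coefficients lie in $[0,1]$. By Proposition~\ref{pr:lists}(b) this function is at least $1/32$ on $\cP(\cC)$, so it is nonnegative on $\cK$.

By Farkas' lemma, it is a nonnegative combination of the constant $1$ and the slacks of the $s$ inequalities. Evaluating at a fixed lift of each codeword shows that $M$ is a sum of at most $s+1$ pieces. Also $0\le M\le n$.

\emph{2) A test that is negative on $M$.} For $S\in\cT$ let
\[
\Theta_S=\prod_{i\in S}(\nu_i(u_i)-1),\qquad \nu_S=\prod_{i\in S}\nu_i(u_i),
\]
and set
\[
\Theta=\sum_{S\in\cT}\Theta_S,\qquad V=\sum_{S\in\cT}\nu_S,\qquad\Gamma=\Theta+\tau V.
\]
The term $S=\emptyset$ gives $V\ge1$. The Fourier coefficients of $\Theta_S$ and $\nu_S$ are supported in $\cB$ and have modulus at most $1$. So the Fourier $\ell_1$-norm of $\Gamma$, and hence $\max|\Gamma|$, is at most $\Gamma_0:=2^{n+1}N$.

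First let $u$ be uniform on $U_0=\{u:\sum_iu_i=0\}$. Any $n-1$ columns are then independent and uniform. By Proposition~\ref{pr:small}(c), we have $\EE\Theta=1$, and $\EE[\varphi_i(u_i)\Theta_S]=0$ unless $S\subseteq\{i\}$. Therefore
\[
\EE_{U_0}[\Phi\Theta]=\sum_i\EE[\varphi_i\nu_i]-\frac6{32}\le-\frac4{32}.
\]
Moreover $\tau\EE_{U_0}[\Phi V]\le\tau n2^n=1/32$.

Now let $(h,x)$ be uniform, so that $\EE\chi_a=q^{-\rho(a)}$. By Proposition~\ref{pr:core}(a), this is within $1/q$ of the mean of the same character on $U_0$. The Fourier $\ell_1$-norm of $\Phi\Gamma$ is bounded in terms of $n$. Thus, for large $q$,
\begin{equation}
\EE_{h,x}\big[M(h,x)\,\Gamma(u(h,x))\big]\le-\frac1{16}.\label{eq:neg}
\end{equation}

\emph{3) The test on dense regular pieces.} We claim that
\begin{equation}
\EE_\pi\Gamma\ge0\label{eq:pos}
\end{equation}
for every $\delta$-regular piece with $\Delta<cq^w$. Its heavy elements span a thin space $\Lambda$ by Proposition~\ref{pr:thin}. Take $S^*$ from Proposition~\ref{pr:core}(b). The terms $\Theta_S$ with $S\subseteq S^*$ add up to $\nu_{S^*}\ge0$.

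Consider any other $S\in\cT$. For each $i\in S\setminus S^*$, keep only those frequencies of $\nu_i-1$ that lie in $W_{S,i}$. Let $\Theta'_S$ be the product obtained from $\Theta_S$ in this way. The discarded characters of $\Theta_S$ lie outside $\Lambda$ and so are not heavy. Hence
\[
|\EE_\pi(\Theta_S-\Theta'_S)|\le N\eta=\tau/2^{n+1}.
\]
A vector in $W_{S,i}$ is determined by a fixed set of at most $n^2$ of its coordinates, so $|W_{S,i}\cap J^\ell|\le(2D)^{n^2}$. Each truncated factor therefore has modulus at most $\varepsilon(2D)^{n^2}=\tau/2^{n+1}<1$. There is at least one such factor, and so pointwise
\[
|\Theta'_S|\le\frac{\tau}{2^{n+1}}\prod_{i\in S\cap S^*}(\nu_i+1)\le\frac{\tau}{2^{n+1}}V.
\]
Summing over $S$ and using $V\ge1$ gives $\EE_\pi\Theta\ge-\tau\EE_\pi V$, which is~(\ref{eq:pos}).

\emph{4) Counting pieces.} We refine the factorization by an energy increment, as in~\cite{DLR}. Put $\mu=1/(32\Gamma_0)$. While the irregular pieces have total mass greater than $\mu$, split each of them into at most four pieces along a pair $X,Y$ that violates~(\ref{eq:reg}).

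The energy $\sum_{\rm pieces}m\sum_{a\in\cB}|\beta_a|^2$ lies between $0$ and $nN$. If the parts of a split piece have relative masses $t_j$ and means $\beta_a^{(j)}$, then
\[
\sum_jt_j|\beta_a^{(j)}|^2=|\beta_a|^2+\sum_jt_j|\beta_a^{(j)}-\beta_a|^2 .
\]
For the violating $a$, the last sum exceeds $\delta^2$. So each round raises the energy by at least $\mu\delta^2$. The process stops after at most $R=nN/(\mu\delta^2)$ rounds, with at most $4^R(s+1)$ pieces.

The left side of~(\ref{eq:neg}) equals $\sum_{\rm pieces}m\,\EE_\pi\Gamma$. The irregular pieces contribute at least $-1/32$. By~(\ref{eq:pos}), the pieces with $\Delta\ge cq^w$ must therefore have total mass at least $\mu$. Each of them is pointwise at most $M\le n$, and so has mass at most $n/(cq^w)$. Consequently
\[
4^R(s+1)\ge\frac{\mu c}{n}\,q^w.
\]
Since $R$, $\mu$ and $c$ depend only on $n$, the theorem follows. \qed

\subsection*{Proof of Proposition~\ref{pr:small}}

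For disjoint $A,B$ and any $Y$,
\begin{multline}
\gamma(A\cap Y,B\cap Y)+\sigma(Y\cup A\cup B)\\
\le\gamma(A,B)+\sigma(Y).\label{eq:uncross}
\end{multline}
To see this, add the instances of~(\ref{eq:super}) for the pairs $(Y,A)$, $(Y\cup A,B)$ and $(Y^c,O)$.

Call a set \emph{buildable} if it has at most one element, or is the leaf set of a rooted binary tree whose widths, computed in $\cC$, are all less than $w$. Let $\cT$ consist of all subsets of buildable sets. Then (a) holds, and $\cI\notin\cT$ by the definition of $w$.

For (b), let $A\subseteq A^*$ and $B\subseteq B^*$ with $A^*,B^*$ buildable. Among disjoint pairs $Y\subseteq A^*$, $Y'\subseteq B^*$ with $Y\cup Y'\supseteq A\cup B$, choose one minimizing $\gamma(Y,Y')$. This minimum is less than $w$.

Let $Y\subseteq Z\subseteq A^*$. Applying~(\ref{eq:uncross}) to the disjoint sets $Y'$, $(Y\cup Y')^c$ and the set $Z^c$ gives
\[
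\gamma(Z,Y'\setminus Z)+\sigma(Y)\le\gamma(Y,Y')+\sigma(Z).
\]
The pair $(Z,Y'\setminus Z)$ competes in the minimization, so $\sigma(Z)\ge\sigma(Y)$.

Now take a node of the tree for $A^*$, whose children have leaf sets $A_1,A_2$. With $Z=Y\cup A_1\cup A_2$, inequality~(\ref{eq:uncross}) gives
\[
\gamma(A_1\cap Y,A_2\cap Y)\le\gamma(A_1,A_2)<w.
\]
Restricting the tree to $Y$ thus shows that $Y$ is buildable. By symmetry so is $Y'$, and hence so is $Y\cup Y'$. This proves (b).

Finally, $\gamma(\cI\setminus\{i\},\{i\})\le1<w$. If $\cI\setminus\{i\}$ were in $\cT$, then (b) would give $\cI\in\cT$. This proves (c). \qed

\subsection*{Proof of Proposition~\ref{pr:lists}}

For $g\in G$ let $\|g\|=\ell^{-1}\sum_j|1-\omega^{g_j}|/2$. This is symmetric, subadditive and at most $1$. For uniform $t\in\FF_p$,
\[
\EE|1-\omega^t|/2\ge\EE|1-\omega^t|^2/4=1/2.
\]

Choose lists $L_1,\dots,L_n$, each consisting of $\ell^2$ independent uniform elements of $G$. Let $J_0$ be the image of $\{0,\dots,D-1\}$ in $\FF_p$, and put $J=J_0-J_0$. We require that
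\begin{enumerate}
\item[(i)] $\|g_1+\dots+g_n\|\ge1/4$ for all choices $g_i\in L_i$;
\item[(ii)] $|\EE_{g\in L_i}\omega^{\langle\alpha,g\rangle}|\le\varepsilon$ for all $i$ and all $\alpha\in J^\ell\setminus\{0\}$.
\end{enumerate}
By Hoeffding's inequality, the probability that one of these fails is at most
\[
\ell^{2n}e^{-\ell/8}+4n(2D)^\ell e^{-\varepsilon^2\ell^2/4}.
\]
This is less than $1$ for some $\ell$ depending only on $n$. Fix such an $\ell$ and such lists.

The Fej\'er kernel $\psi(t)=|\sum_{j\in J_0}\omega^{jt}|^2/|J_0|$ is a probability density on $\FF_p$ with Fourier support in $J$. It satisfies
\[
\EE_\psi\,\omega^t=|J_0\cap(J_0+1)|/|J_0|\ge1-1/D.
\]
Let $z\in G$ have independent coordinates with this density. The Cauchy--Schwarz inequality gives $\EE\|z\|\le D^{-1/2}=1/(32n)$.

Define $\varphi_i(v)=\EE_z\min_{g\in L_i}\|v+z-g\|$. Let $\nu_i$ be the density of $g+z$, where $g$ is uniform in $L_i$. Both functions are convolutions with the density of $z$, so (a) follows from (ii). If $\sum_iu_i=0$, then (i) and subadditivity give
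\[
\sum_i\varphi_i(u_i)\ge\frac14-n\EE\|z\|\ge\frac7{32}.
\]
Finally, $\EE[\varphi_i\nu_i]\le2\EE\|z\|$, which gives (c). \qed

\subsection*{Proof of Proposition~\ref{pr:core}}

Write $r*x$ for the componentwise product. The kernel of $B_e$ in $\cC$ is
\[
\cC[e]=\{x\in\cC: r*x\in\cC\text{ for every row }r\text{ of }e\}.
\]
It depends only on the row space of $e$, and $\rho(e)=k-\dim\cC[e]$.

Suppose the row space of $e$ contains the rows of $a$ and of $b$. Put $A=\supp a$ and $B=\supp b\setminus A$. We first show that
\begin{equation}
\gamma(A,B)\le\rho(e).\label{eq:flag}
\end{equation}
List the rows of $a$, followed by those of $b$, as $r_1,\dots,r_{2\ell}$. Let $S_t$ be the part of $\supp r_t$ not covered by earlier rows. Let $E_t$ consist of the words in $\cC[e]$ that vanish on $S_1\cup\dots\cup S_t$. The map $x\mapsto r_t*x$ sends $E_{t-1}$ into $\cC_{S_t}$ and has kernel $E_t$. Also $E_{2\ell}\subseteq\cC_O$. Therefore
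\[
\dim\cC[e]\le\sum_td(S_t)+d(O)\le d(A)+d(B)+d(O),
\]
which proves~(\ref{eq:flag}).

(a) If all columns are equal, then $B_a=0$. Conversely, let $\rho(a)=0$. Subtracting $a_1$ from every column does not change $B_a$, so assume $a_1=0$. By~(\ref{eq:flag}) with $e=a$ and $b=0$, we get $\sigma(\supp a)=0$. Since $\supp a\ne\cI$, the support is empty.

(b) Choose $a\in\Lambda$ with maximal support subject to $\supp a\in\cT$, and put $S^*=\supp a$. Let $\Pi$ be a linear projection of $G$ onto the column space of $a$, which has dimension at most $n$.

Suppose $\dim W_{S,i}>n^2$ for some $S\in\cT$ and $i\in S\setminus S^*$. The equation $\Pi b=0$ imposes at most $n^2$ linear conditions. It therefore has a solution $b\in\Lambda$ with $\supp b\subseteq S$ and $b_i\ne0$.

Put $e=a+b\in\Lambda$. Then $\Pi e=a$ and $e-\Pi e=b$. So the row space of $e$ contains the rows of both matrices, and $\supp e=\supp a\cup\supp b$. By~(\ref{eq:flag}) and thinness,
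\[
\gamma(S^*,\supp b\setminus S^*)\le\rho(e)<w.
\]
Proposition~\ref{pr:small}(b) now gives $\supp e\in\cT$, contrary to the choice of $a$. \qed

\subsection*{Proof of Proposition~\ref{pr:thin}}

Put $T=\ell n^2$. Choose $L_0$ so that $[T,L_0]$ contains at least $nT$ primes, and set
\[
\delta=\frac{\eta^{TL_0}}{32TL_0},\qquad c=\frac{\eta^{2T}}2.
\]
Suppose that the heavy elements of a $\delta$-regular piece span a space that is not thin. We show that $\Delta\ge cq^w$.

\subsubsection*{A short sum of large rank}
Choose a basis $a^1,\dots,a^j$ of this space from among the heavy elements; here $j\le\ell n$. Fix bases of $\cH$ and $\cC$. Some $w\times w$ minor of $\sum_ry_rB_{a^r}$ is nonzero at a point $y\in\FF_p^j$.

That minor is also nonzero at a point of $\{0,\dots,w\}^j$. For $p\le w$ this is clear, and for $p>w$ it holds because the minor is a nonzero polynomial of degree at most $w$. We obtain heavy elements $b^0,\dots,b^{t-1}$, with repetitions and with $1\le t\le T$, such that the corresponding $w\times w$ submatrices $Q_r$ of $B_{b^r}$ have an invertible sum.

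\subsubsection*{Passing to independent copies}
The polynomial $P(z)=\det\sum_rz^rQ_r$ has degree less than $nT$, and $P(1)\ne0$. Each of its roots in the algebraic closure satisfies $z^L=1$ for at most one prime $L$. So we can choose a prime $L\in[T,L_0]$ for which none does. On $\cH^L\times\cC^L$ define
\[
\mathbf B=\sum_{v\in\mathbb Z_L}\sum_{r=0}^{t-1}B_{b^r}(h^v,x^{v+r}).
\]
Its matrix has the submatrix $\sum_rZ^r\otimes Q_r$, where $Z$ is the cyclic shift of order $L$. Triangularizing $Z$ shows that the determinant of this submatrix is the product of $P(z)$ over the eigenvalues $z$ of $Z$, with multiplicity. This product is nonzero, so $\mathbf B$ has rank at least $wL$.

\subsubsection*{Two estimates of one bias}
Draw the $L$ pairs $(h^v,x^v)$ independently from $\pi$. Since $\pi$ is a product distribution, all $2L$ variables are independent. Let
\[
\xi=\EE\,\omega^{\Tr\mathbf B}=\EE\prod_{v,r}\chi_{b^r}(h^v,x^{v+r}).
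\]
Replace the factors by their means $\beta_{b^r}$, one at a time. The pairs $(v,v+r)$ are distinct because $t\le L$. Thus, when all variables other than $h^v$ and $x^{v+r}$ are fixed, the remaining factors form a function of $h^v$ times a function of $x^{v+r}$, both of modulus at most $1$.

Each of these functions is a combination of four $[0,1]$-valued functions with coefficients of modulus $1$, and a $[0,1]$-valued function is an average of indicators. By~(\ref{eq:reg}), each replacement therefore changes the expectation by at most $16\delta$. Hence
\begin{equation}
|\xi|\ge\eta^{tL}-16\delta tL\ge\eta^{TL}/2.\label{eq:low}
\end{equation}

For the upper estimate, let $\pi_1$ and $\pi_2$ be the densities of $(h^v)_v$ and $(x^v)_v$ relative to the uniform distributions. Then $\|\pi_1\|_2^2\|\pi_2\|_2^2\le\max\pi_1\cdot\max\pi_2=\Delta^L$. For uniform $(h^v)_v$, the function $\omega^{\Tr\mathbf B}$ of $(x^v)_v$ is uniformly distributed over at least $q^{wL}$ distinct characters. The Cauchy--Schwarz inequality and Parseval's identity give
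\[
|\xi|^2\le\|\pi_1\|_2^2\,q^{-wL}\,\|\pi_2\|_2^2\le(\Delta/q^w)^L.
\]
Together with~(\ref{eq:low}) and $L\ge2$, this yields $\Delta\ge\eta^{2T}q^w/2$. \qed

\section{Polytope Representations of Long Codes}\label{sec:long}

A \emph{minor} of a code is obtained by shortening and puncturing. Its codeword polytope is a projection of a face of the original one. Theorem~\ref{th:main} can therefore be applied to short minors of long codes.

\begin{corollary}\label{co:long}
Let $\cC$ be an $[n,k]$ code over $\FF_q$, and let $w\ge2$ be an integer.
\begin{enumerate}
\item[(a)] If $\cC$ is MDS and $w\le\min\{k,n-k+1\}$, then $\xc(\cP(\cC))\ge c_{2w-1}q^w$.
\item[(b)] If $\kappa(\cC)\ge2w-1$, then $\cC$ has a minor $\cC'$ of length at most $6^w$ with
\[
\xc(\cP(\cC))\ge\xc(\cP(\cC'))\ge c_{6^w}q^w.
\]
\end{enumerate}
\end{corollary}

\emph{Proof:} An $[n,k]$ MDS code has treewidth $\min\{k,n-k+1\}$~\cite[Theorem~5]{KT}. For (a), take a $[2w-1,w]$ MDS minor.

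For (b), let $b(\cC)$ be the minimum over trees of the largest $\sigma(A)$, where $A$ ranges over the leaf sets of nodes. By~(\ref{eq:super}),
\[
\sigma(A)\le\gamma(A,B)\le\sigma(A)+\sigma(B),
\]
so $b\le\kappa\le\max\{1,2b\}$. In particular $b(\cC)\ge w$. The number $b(\cC)+1$ is the branch-width of the matroid of a generator matrix. By~\cite{GGRW}, a minor-minimal matroid of branch-width greater than $w$ has at most $(6^w-1)/5$ elements. The corresponding minor $\cC'$ has $\kappa(\cC')\ge b(\cC')\ge w$. \qed

For example, consider Reed--Solomon codes with fixed redundancy $r\geq1$ and length $n\ge2r+1$. Their smallest exact description has size between $c_{2r+1}q^{r+1}$ and $2nq^{r+1}$.

\begin{theorem}\label{th:dich}
Let $\mathfrak F$ be a family of nonzero linear codes over finite fields, where the field may vary. Assume one of the following:
\begin{enumerate}
\item[(a)] $q\ge n^\epsilon$ throughout $\mathfrak F$, for a fixed $\epsilon>0$;
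\item[(b)] $q\ge3$ throughout $\mathfrak F$, and $\mathfrak F$ contains all nonzero minors of its members.
\end{enumerate}
Then $\xc(\cP(\cC))$ is bounded on $\mathfrak F$ by a polynomial in $n$ and $q$ if and only if $\kappa(\cC)$ is bounded on $\mathfrak F$.
\end{theorem}

\emph{Proof:} Theorem~\ref{th:upper} gives sufficiency. For necessity, suppose that $\xc\le(nq)^t$ on $\mathfrak F$, and take a sequence in $\mathfrak F$ with $\kappa\to\infty$.

In case (a), we have $q\to\infty$ because $n\ge\kappa$. Corollary~\ref{co:long}(b), with a fixed $w>t(1+1/\epsilon)$, gives a contradiction.

In case (b), if $q$ is unbounded along the sequence, the short minors in Corollary~\ref{co:long}(b) give a contradiction for a fixed $w>t$. We may thus assume that $q$ is constant.

By~\cite{GGW}, every $\FF_q$-representable matroid of sufficiently large branch-width has the cycle matroid of any prescribed planar graph $\mathsf G$ as a minor. A cycle matroid has only one representation over each field, up to row operations and column scalings~\cite[Section~6.6]{Oxley}. Scaling a coordinate merely permutes the entries of $\Xi$. So we may assume that, for every planar $\mathsf G$ with oriented edges, $\mathfrak F$ contains the code
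\[
\cC(\mathsf G)=\big\{(y_v-y_{v'})_{vv'\in E(\mathsf G)}: y\in\FF_q^{V(\mathsf G)}\big\}.
\]

Choose distinct nonzero $\alpha,\beta\in\FF_q$; this is where $q\ge3$ is used. Replace each vertex of the $r\times r$ grid by a wheel with twelve rim vertices. Label the hub $\beta$, and label the rim alternately $0$ and $\alpha$. For each grid edge, select a rim edge in each of its two wheels, and join their equally labelled ends. Reserving three consecutive rim vertices for each neighbour lets us select these edges so that the resulting graph $\mathsf G$ is planar. It has $O(r^2)$ edges.

Restrict the symbol on each wheel edge to be either zero or the difference of the labels at its ends. Also require the symbol zero on each joining edge whose ends are labelled $0$. These restrictions define a face of $\cP(\cC(\mathsf G))$.

In a triangle of a wheel, the three label differences are nonzero and sum to zero. Its symbols are therefore all zero or all nonzero. It follows that on wheel $v$ the potential $y$ equals a constant plus $b_v$ times the label, for some $b_v\in\{0,1\}$. The joining edges labelled $0$ make all the constants equal, and every choice of bits occurs. The other joining edge between wheels $v$ and $v'$ is nonzero exactly when $b_v\ne b_{v'}$.

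Thus $b_v$ and $b_vb_{v'}=(b_v+b_{v'}-\mathbf 1_{b_v\ne b_{v'}})/2$ are affine functions of $\Xi$ on this face. The face therefore maps onto the correlation polytope of the grid, which is the convex hull of the vectors $((b_v)_v,(b_vb_{v'})_{vv'})$. That polytope needs $2^{\Omega(r)}$ inequalities~\cite[Theorem~6]{AFHMS}. This contradicts the polynomial bound. \qed

The planar cut-set codes show that $q\ge3$ cannot be dropped from (b).

All the lower bounds above concern linear programs that must be accurate for every cost vector. They do not bound the error probability on a particular channel. It remains open whether $c_n$ can be replaced by a constant depending only on $\kappa$, and whether the same exponent holds for semidefinite programs or for codes over rings.

\begin{thebibliography}{99}
\bibitem{FWK} J. Feldman, M. J. Wainwright and D. R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
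\bibitem{FSBG} M. F. Flanagan, V. Skachek, E. Byrne and M. Greferath, ``Linear-programming decoding of non-binary linear codes,'' arXiv:0707.4360.
\bibitem{SFBG} V. Skachek, M. F. Flanagan, E. Byrne and M. Greferath, ``Polytope representations for linear-programming decoding of non-binary linear codes,'' arXiv:0712.4075.
\bibitem{Forney} G. D. Forney, Jr., ``Codes on graphs: constraint complexity of cycle-free realizations of linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{Kashyap} N. Kashyap, ``On minimal tree realizations of linear codes,'' arXiv:0711.1383.
\bibitem{Barahona} F. Barahona, ``On cuts and matchings in planar graphs,'' \emph{Math. Program.}, vol.~60, 1993.
\bibitem{AFHMS} P. Aboulker, S. Fiorini, T. Huynh, M. Macchia and J. Seif, ``Extension complexity of the correlation polytope,'' arXiv:1806.00541.
\bibitem{FMP} Y. Faenza, G. Mu\~noz and S. Pokutta, ``New limits of treewidth-based tractability in optimization,'' arXiv:1807.02551.
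\bibitem{PP} N. Pelleriti and S. Pokutta, ``Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence,'' arXiv:2612.35578.
\bibitem{Yannakakis} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, ``Approximate constraint satisfaction requires large LP relaxations,'' arXiv:1309.0563.
\bibitem{KMR} P. K. Kothari, R. Meka and P. Raghavendra, ``Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs,'' \emph{Proc. STOC}, 2017.
\bibitem{GJW} M. G\"o\"os, R. Jain and T. Watson, ``Extension complexity of independent set polytopes,'' \emph{SIAM J. Comput.}, vol.~47, 2018.
\bibitem{BR} J. Brown-Cohen and P. Raghavendra, ``Extended formulation lower bounds for refuting random CSPs,'' arXiv:1911.02911.
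\bibitem{KT} N. Kashyap and A. Thangaraj, ``The treewidth of MDS and Reed--Muller codes,'' arXiv:1102.2734.
\bibitem{AMNT} O. Amini, F. Mazoit, N. Nisse and S. Thomass\'e, ``Submodular partition functions,'' \emph{Discrete Math.}, vol.~309, 2009.
\bibitem{DLR} R. A. Duke, H. Lefmann and V. R\"odl, ``A fast approximation algorithm for computing the frequencies of subgraphs in a given graph,'' \emph{SIAM J. Comput.}, vol.~24, 1995.
\bibitem{GGRW} J. F. Geelen, A. M. H. Gerards, N. Robertson and G. P. Whittle, ``On the excluded minors for the matroids of branch-width $k$,'' \emph{J. Combin. Theory Ser. B}, vol.~88, 2003.
\bibitem{GGW} J. Geelen, B. Gerards and G. Whittle, ``Excluding a planar graph from GF$(q)$-representable matroids,'' \emph{J. Combin. Theory Ser. B}, vol.~97, 2007.
\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.
\end{thebibliography}

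\end{document}
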